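# A TERM-BY-TERM PROOF OF EXACT AVERAGING FOR MONTE CARLO COUNTERFACTUAL REGRET MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outcome-sampling counterfactual regret minimization touches few information sets per iteration, yet its average strategy can be computed exactly: each visit reads how much the predecessor's sum has grown, and one closing pass completes the table. The known proofs derive a recurrence for the exact sums across the gap between two visits, which an induction then transfers to the stored sums. We give a one-paragraph proof that needs neither the recurrence nor an invariant for the stored sums. It follows the weight of one iteration down the player's tree. The first visits from that iteration onward occur from the top down and all read that iteration's strategy, so the weight arrives multiplied by the correct reach probability. The proof covers every run, every information set and arbitrary iteration weights.

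## 1 INTRODUCTION

A solver that learns a game by self-play usually returns an average of the strategies it has tried. In counterfactual regret minimization (CFR; Zinkevich et al., 2007), an iteration counts at an information set in proportion to the player's own probability of reaching it. Monte Carlo CFR (Lanctot et al., 2009) skips most information sets in each iteration, so their contributions must be entered later.

Anonymous (2027, Theorem 1) proves that the *recurrence rule*, which keeps one extra number per information set, enters them without error. That proof fixes a visit and asks which iterations it must account for. The answer is a sum over a gap in which the ancestors' strategies keep changing. A lemma evaluates this sum, and an induction shows that the stored numbers supply its value.

We fix an iteration and ask which visits account for it. The answer is one visit per information set, namely the first from that iteration onward. These visits may be far apart in time, but together they form a top-down traversal with a single strategy.

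- **A direct proof of exactness.** The stored sum, multiplied out, has the same terms as the exact sum (Theorem 1). The proof uses distributivity and the order of the solver's operations, and no auxiliary result.
- **The extensions from the same argument.** It covers weighted averages, discounted regrets and partial read-out (Section 4.2). It also identifies the output when the operations are reordered (Proposition 1).

## 2 RELATED WORK

**The rule and its proofs.** Neither the rule nor its exactness is new here. We prove the theorem of Anonymous (2027), including that paper's extension to weighted averages. The earliest version we know is in Kozuno et al. (2021, Appendix C), who compute the average policy of their algorithm IXOMD from the predecessor's sum stored at the last visit, with a final pass over the visited sets. Both papers split the exact sum at the last visit, factor out the local strategy, and recognize the rest as a difference of two exact sums at the predecessor. To apply this identity to the program, one must know that both stored values being subtracted are exact. Anonymous (2027) establishes this by induction. Our proof omits both stages.

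**Delayed updates.** The picture of weight waiting at a node until it is handed down comes from lazy-weighted averaging (Lanctot, 2013), a different rule that Anonymous (2027) shows to be inexact. It is also familiar from lazy propagation in segment trees, where correctness is proved through an invariant on each node's true value (e.g., Yang & Wan, 2020, Appendix A.1). Following one input through a linear computation is the standard superposition principle. The root entry we use below is the empty sequence of the sequence form (von Stengel, 1996). Our contribution is the observation that each iteration travels along its first visits, and the proof that results.

## 3 BACKGROUND

**Games.** Fix one player of a finite extensive-form game with perfect recall. All information sets and strategies below are this player's. A strategy $\sigma$ gives a distribution $\sigma(I,\cdot)$ over the actions at each information set $I$. By perfect recall, a pair $(I,a)$ determines the player's own decisions leading to it,

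$$(I_1,a_1),\ \dots,\ (I_k,a_k)=(I,a).$$

We call this list its *path*, and $k$ the *own depth* of $I$. The *predecessor* of $I$ is $p(I)=(I_{k-1},a_{k-1})$, with $p(I)=\varnothing$ when $k=1$.

**The solver and its average.** In each iteration of outcome sampling with alternating updates, the players take turns sampling a playthrough from the root of the game. On the way back up its own playthrough, a player updates its regrets at the information sets it passed. The opponent's playthrough leaves these regrets alone. The current strategy $\sigma(I,\cdot)$ is the normalized positive part of the regrets at $I$, or uniform if none is positive.

Let $\sigma^t$ be the player's strategy at the start of its own playthrough in iteration $t$. For real weights $f(1),\dots,f(T)$, the *exact sum* is

$$S^T(I,a)=\sum_{t=1}^{T} f(t)\prod_{j=1}^{k}\sigma^t(I_j,a_j). \tag{1}$$

The product is the player's own reach probability of $I$ times $\sigma^t(I,a)$. The average strategy is $S^T(I,\cdot)$ normalized, and ordinary CFR has $f\equiv1$.

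**The recurrence rule.** Algorithm 1 keeps a table $\hat S$ and a watermark $P_I$ for each information set. A *call at $I$* is an execution of VISIT($I$).

---

**Algorithm 1** The recurrence rule. All stored numbers start at 0.

1: **procedure** TICK($t$) ▷ just before the player's own playthrough $t$
2: &emsp; $\hat S(\varnothing)\mathrel{+}=f(t)$

3: **procedure** VISIT($I$) ▷ when that playthrough reaches $I$ on the way down
4: &emsp; $g\leftarrow \hat S(p(I))-P_I$; &ensp; $P_I\leftarrow\hat S(p(I))$
5: &emsp; $\hat S(I,b)\mathrel{+}=g\,\sigma(I,b)$ for every action $b$

6: **procedure** FINISH ▷ after iteration $T$
7: &emsp; call VISIT at every information set, by increasing own depth

---

This is Algorithm 1 of Anonymous (2027) with the iteration counter written as a table entry. For $f\equiv1$ we have $\hat S(\varnothing)=t$, and at own depth one $P_I$ is that paper's last-visit time $c_I$. For general $f$, the entry $\hat S(\varnothing)$ is its prefix sum $F(t)$.

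## 4 WHERE EACH ITERATION'S WEIGHT GOES

Two properties can be read off the description above. They are all we use about the solver.

**(A) Top down.** An own playthrough, or FINISH, makes a call at $I_{j+1}$ only after making one at $I_j$.

**(B) Call before change.** The distribution $\sigma(I,\cdot)$ changes only during an own playthrough that has already made a call at $I$.

### 4.1 THE STORED SUM HAS THE TERMS OF THE EXACT SUM

**Theorem 1 (Exactness).** *For every run, every $T$ and all weights $f$, Algorithm 1 in exact arithmetic ends with $\hat S(I,a)=S^T(I,a)$ at every information set $I$ and action $a$.*

The proof is the first paragraph of Appendix A. It shows that $f(t)$ is carried along the path by the first calls after TICK($t$), which come in the right order by (A) and read the right strategy by (B). The player was arbitrary, so the theorem holds for both, and it includes information sets that were never sampled.

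For illustration, take $f\equiv1$, $T=3$ and a path of length two. Suppose $I_1$ is visited in iterations 1 and 2, and $I_2$ only in iteration 2. The probabilities of $a_1$ in the three iterations are some $x_1,x_2,x_3$, and those of $a_2$ have the form $y,y,y'$. The one visit to $I_2$ and the closing pass leave

$$\hat S(I_2,a_2)=(x_1+x_2)\,y+x_3\,y'.$$

Multiplying out gives (1).

The earlier argument is itself short, and the saving lies in what has to be established. That argument needs an identity between exact partial sums, the exactness of a table row after every visit, and the exactness of every watermark. The last two are carried through both depth and successive visits. The proof here never compares an intermediate table with an exact sum. It follows one number along one path, and the closing pass is treated like any other sequence of calls.

### 4.2 WEIGHTS, DISCOUNTS AND READ-OUT

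Linear and polynomial averages are the cases $f(t)=t$ and $f(t)=t^\gamma$ of Theorem 1. Discounted CFR (Brown & Sandholm, 2019) also multiplies the positive regrets at a set by some $d^+>0$ and the others by some $d^-\ge0$. This scales the positive part by $d^+$ and so leaves the strategy unchanged, as Anonymous (2027) observes. Property (B) therefore persists, and the theorem covers discounted runs.

That paper's read-out over visited sets follows too.

**Corollary 1 (Partial read-out).** *Let $\mathcal V$ be a family of information sets that contains every set on the path to any of its members, for example the sets visited during the run. If FINISH is restricted to $\mathcal V$, then $\hat S(I,\cdot)=S^T(I,\cdot)$ for all $I\in\mathcal V$. At a set never visited, $S^T(I,\cdot)$ is a multiple of the initial strategy $\sigma^1(I,\cdot)$.*

### 4.3 OTHER ORDERS AVERAGE DELAYED STRATEGIES

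Now drop (A) and (B) during the iterations: calls may come in any order, and strategies may change at any time. Keep the ticks and FINISH. Starting from TICK($t$), take the next call at $I_1$, then the next call at $I_2$ after that, and so on to $I_k=I$. Let $\tilde\sigma^t(I,\cdot)$ be the distribution read by the last of these calls.

**Proposition 1 (Arbitrary order).** *These calls exist, and the final table is*

$$\hat S(I,a)=\sum_{t=1}^T f(t)\prod_{j=1}^k\tilde\sigma^t(I_j,a_j). \tag{2}$$

*Hence, on a fixed run, the rule is exact for all weights if and only if $\tilde\sigma^t$ and $\sigma^t$ have the same product along every path, for every $t$.*

Neither property can simply be omitted from Theorem 1. Take $T=1$, $f(1)=1$ and uniform initial strategies on two actions. Without (B), the strategy at $I_1$ may become $(1,0)$ before its call, and the table stores $(1,0)$ in place of $(\frac12,\frac12)$. Without (A), the call at $I_2$ may come first and find $g=0$. If the strategy there then becomes $(1,0)$, FINISH stores $(\frac12,0)$ in place of $(\frac14,\frac14)$.

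## 5 CONCLUSION

For each iteration, a sampled run and its closing pass together contain a complete top-down traversal of the player's tree under that iteration's strategy. The recurrence rule carries out all these traversals, sharing one multiplication among those that meet at the same call. Its exactness then follows from the distributive law.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Exact averaging and discounting for Monte Carlo counterfactual regret minimization. Submitted to the *International Conference on Learning Representations*, 2027.

Noam Brown and Tuomas Sandholm. Solving imperfect-information games via discounted regret minimization. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 33, pp. 1829–1836, 2019.

Tadashi Kozuno, Pierre Ménard, Rémi Munos, and Michal Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. *Advances in Neural Information Processing Systems*, 34, 2021. arXiv:2106.06279.

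Marc Lanctot. *Monte Carlo sampling and regret minimization for equilibrium computation and decision-making in large extensive form games*. PhD thesis, University of Alberta, 2013.

Marc Lanctot, Kevin Waugh, Martin Zinkevich, and Michael Bowling. Monte Carlo sampling for regret minimization in extensive games. *Advances in Neural Information Processing Systems*, 22, 2009.

Bernhard von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246, 1996.

Jason Yang and Jun Wan. On updating and querying submatrices. *arXiv preprint arXiv:2010.13180*, 2020.

Martin Zinkevich, Michael Johanson, Michael Bowling, and Carmelo Piccione. Regret minimization in games with incomplete information. *Advances in Neural Information Processing Systems*, 20, 2007.

## A PROOFS

**Proof of Theorem 1.** In line 4, $g$ is the total added to $\hat S(p(I))$ since the previous call at $I$, or since the start. By distributivity, each amount added to $\hat S(p(I))$ is therefore passed on to $\hat S(I,a)$ exactly once, by the next call at $I$, multiplied by the current $\sigma(I,a)$. Nothing else enters $\hat S(I,a)$. Now follow the amount $f(t)$ from $\hat S(\varnothing)$ along the path of $(I,a)$. The first calls at $I_1,\dots,I_k$ after TICK($t$) exist because of FINISH and occur in this order by (A), so they are the calls that pass it on. By (B), each of them reads $\sigma^t$. The amount thus arrives as $f(t)\prod_{j}\sigma^t(I_j,a_j)$, and summing over $t$ gives (1). □

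**Proof of Corollary 1.** Only ticks and calls at $I_1,\dots,I_k$ affect $\hat S(I,a)$. For $I\in\mathcal V$ the restricted pass retains all of these calls, so Theorem 1 applies. If $I$ is never visited, (B) gives $\sigma^t(I,\cdot)=\sigma^1(I,\cdot)$ for all $t$, and this vector factors out of (1). □

**Proof of Proposition 1.** FINISH makes calls at $I_1,\dots,I_k$ in order after every tick. Each successive call in the definition therefore exists and comes no later than FINISH's call at the same set. The first three sentences of the proof of Theorem 1 use neither (A) nor (B). They show that these calls pass $f(t)$ along the path with factors $\tilde\sigma^t(I_j,a_j)$, which gives (2). Finally, (1) and (2) are linear forms in $f$, so they agree for all $f$ exactly when their coefficients agree. □
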